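\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\td}{\tilde{d}}
\newcommand{\hd}{\hat{d}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf
PID Gain Mapping for Lipschitz Plants with Non-Monotone Input Maps: An Exact Condition up to Two Inputs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The gain mapping of Zhu, Yu and Liu generates the three PID gains from a nominal PD law and one parameter $T$. For a scalar linear plant with a positive input coefficient, they showed that a small $T$ gives input-to-state stability and recovers the nominal response up to $O(T)$. This paper treats nonlinear, non-affine, time-varying second-order plants with $m$ inputs, $m$ outputs and bounded continuous first derivatives. The usual strong monotonicity of the input map is not assumed. For $m\le2$, we prove that global stability and recovery estimates, uniform in the initial time and the reference, hold if and only if the real parts of the eigenvalues of the input Jacobian have a positive lower bound. For $m\ge3$, the same equivalence holds when the sum of the two smallest eigenvalues of the symmetrized Jacobian has a positive lower bound, and it can fail otherwise. Under these conditions, a sufficient threshold for $T$ and the stability and recovery constants are explicit, and the ultimate bound on the position error has the best possible leading coefficient as $T\to0$.
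\end{abstract}

\section{INTRODUCTION}

Proportional-Integral-Derivative (PID) control is usually applied with very little knowledge of the plant. Two questions therefore matter in its design. The first is what must be known about the way the input acts on the plant. The second is how to turn this knowledge into gains that meet a given error specification.

Zhu, Yu and Liu \cite{ZYL} use a gain mapping that splits PID control into a nominal PD law and an uncertainty and disturbance estimator (UDE) with time constant $T$. Their Theorem 1 concerns a scalar linear plant whose input coefficient lies in $(0,2)$. It gives input-to-state stability (ISS), $O(T)$ recovery of the nominal response and $O(T)$ ultimate bounds, for all $T$ below an unspecified threshold. Closely related parameterizations were used for robots in \cite{ACK}. They were also derived from active disturbance rejection control in \cite{ZHG1,ZHG2}, where nonlinear plants are treated.

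A global theory of PID control for nonlinear plants was developed by Zhao and Guo \cite{ZG1,ZG2}. Zhao and Yuan \cite{ZY} obtained transient and steady-state tracking bounds for non-affine multivariable plants. For constant references, exact gain regions have recently been found by Zhao \cite{Zhao} in the multivariable case and by Zhao, Zhu and Guo \cite{ZZG} in the scalar case. The results of \cite{ZG2,ZY,Zhao,ZZG} all require a strongly monotone input map: the symmetric part of the input Jacobian must be uniformly positive definite. We know of no global PID theorem for non-affine multivariable plants that avoids a hypothesis of this kind. For a linear plant, however, singular perturbation theory \cite{Khalil} needs only that the eigenvalues of the input matrix have positive real parts.

This paper determines how far the eigenvalue condition carries over to nonlinear plants with bounded continuous first derivatives. With one or two inputs, its uniform version is necessary and sufficient for uniform global stability and recovery estimates (Theorems 1 and 2). With more inputs, this remains true under an area contraction condition that is weaker than strong monotonicity, and it is false in general (Theorem 3). Theorem 1 contains the theorem of \cite{ZYL}. It also gives an explicit threshold for $T$ and the optimal leading coefficient of the ultimate position error. It covers plants that no constant transformation of inputs and outputs makes strongly monotone. Unlike \cite{Zhao,ZZG}, we assume a bounded input Jacobian, and we do not determine the largest gain region.

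The difficulty lies in the boundary layer. Singular perturbation designs for non-affine plants, such as \cite{HLS}, start from its exponential stability. Deducing global stability from eigenvalues is the Markus--Yamabe problem \cite{MY}, which enters PD and PID regulation in another way in \cite{ZG1,ZZG}. Its answer is positive in the plane \cite{Fessler,Glutsyuk,Gutierrez} and negative in higher dimensions \cite{BL,Cima,CR}. We use the area contraction idea of Olech and Hartman \cite{Olech,HO}, developed further in \cite{Smith,LM}. Those results concern asymptotic convergence for one autonomous field. Here the field moves with the plant state, so we need a Lyapunov function whose dependence on the field is controlled explicitly (Lemmas 1--3).

The following notation is used. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\Sym B=(B+B^\top)/2$. A matrix is positive stable if all its eigenvalues have positive real parts. For $B\in\R^{m\times m}$ with $m\ge2$, $\mu(B)$ is the mean of the two smallest eigenvalues of $\Sym B$. For $m=1$, $\mu(B)=B$. We write $(h*x)(t)=\int_0^th(t-s)x(s)\,ds$ and $\|h\|_1=\int_0^\infty|h|\,dt$. The upper right Dini derivative is $D^+$.

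\section{PROBLEM FORMULATION}

Consider the plant
\begin{equation}
\ddot q=u+d(q,\dot q,u,t),\qquad q,u\in\R^m, \label{plant}
\end{equation}
where $d(q,v,u,t)$ is the unknown lumped uncertainty. The input Jacobian is $B=I+\partial_ud$. The following conditions refer to all $(q,v,u)\in\R^{3m}$ and $t\ge0$.

\textbf{Assumption 1}: $d$ is $C^1$, with $|\partial_td|\le L_0$, $\|\partial_qd\|\le L_1$, $\|\partial_vd\|\le L_2$ and $\|\partial_ud\|\le L_3$.

\textbf{Assumption 2}: There is $\beta_0>0$ such that every eigenvalue of $B$ has real part at least $\beta_0$.

\textbf{Assumption 3}: There is $\beta>0$ such that $\mu(B)\ge\beta$.

If $m\le2$, then $\mu(B)=\tr B/m$, so \emph{Assumption 3 follows from Assumption 2}. For every $m$, strong monotonicity implies Assumptions 2 and 3. The plant of \cite{ZYL} has $m=1$ and $d=a_1q+a_2\dot q+bu+w(t)$, with $|b|<1$ and $\dot w$ bounded.

Under Assumptions 1--3, fix constants $M,\sigma>0$ and $\Omega\ge0$ such that
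\begin{equation}
\begin{aligned}
\|B\|&\le M, & \|B^{-1}\|&\le 1/\sigma,\\
\|B-B^\top\|&\le2\Omega, & \mu(B)&\ge\beta .
\end{aligned} \label{bounds}
\end{equation}
Since $|\det B|\ge\beta_0^m$, one can always take $M=1+L_3$, $\Omega=L_3$ and $\sigma=\beta_0^m/M^{m-1}$. Set
\begin{equation}
\chi=\sqrt{1+\Omega^2/\beta^2},\quad \lambda=\sigma/\chi,\quad \kappa=\sqrt{M/\lambda}. \label{chi}
\end{equation}

Let $q_d$ be a $C^3$ reference and let $\tq=q_d-q$. The PID control is
\begin{equation}
u=K_P\tq+K_D\dot{\tq}+K_I\tq_I+\ddot q_d,\qquad \dot{\tq}_I=\tq, \label{pid}
\end{equation}
with scalar gains and arbitrary $\tq_I(0)$. The closed loop is globally Lipschitz in its state, so all solutions exist for $t\ge0$. The size of the external excitation is measured by
\begin{equation*}
\delta(t)=\sup_{q,v,u}\left|\partial_qd\,\dot q_d+\partial_vd\,\ddot q_d+\partial_ud\,\dddot q_d+\partial_td\right| .
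\end{equation*}
It is at most $L_0+L_1|\dot q_d|+L_2|\ddot q_d|+L_3|\dddot q_d|$. For the linear plant, $\delta=|u_d|$, where $u_d$ is the ISS input of \cite{ZYL}.

We study two problems.

P1: decide for which plants the gain mapping gives global ISS and $O(T)$ recovery of the nominal response.

P2: given $\varepsilon>0$, compute gains for which $|\tq|$ is ultimately smaller than $\varepsilon$.

\section{The gain mapping without monotonicity: analysis and design}

\subsection{The mapping and the error equations}

For $k_p,k_d,T>0$, the mapping of \cite{ZYL} is
\begin{equation}
K_P=k_p+\frac{k_d}{T},\quad K_D=k_d+\frac1T,\quad K_I=\frac{k_p}{T}. \label{map}
\end{equation}
As in that paper, it gives $u=u_0-\hd$, where
\begin{equation*}
u_0=\ddot q_d+k_p\tq+k_d\dot{\tq},\quad
\hd=-\frac{\dot{\tq}+k_d\tq+k_p\tq_I}{T}.
\end{equation*}
With $\td=\hd-d$, substitution into (\ref{plant}) yields
\begin{equation}
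\ddot{\tq}+k_d\dot{\tq}+k_p\tq=\td,\qquad T\dot{\hd}=-\td. \label{err}
\end{equation}
Thus $e=(\tq,\dot{\tq})$ satisfies $\dot e=A_1e+B_1\td$, where
\begin{equation*}
A_1=\begin{bmatrix}0&I\\-k_pI&-k_dI\end{bmatrix},\qquad
B_1=\begin{bmatrix}0\\ I\end{bmatrix}.
\end{equation*}
Write $e_0=e(0)$ and $\td_0=\td(0)$. The nominal response is $e^*(t)=\ee^{A_1t}e_0$, with position component $\tq^*$. Fix $c\ge1$ and $\alpha>0$, depending only on $k_p,k_d$, such that $\|\ee^{A_1t}\|\le c\,\ee^{-2\alpha t}$ for $t\ge0$. Let $h$ be the impulse response of $1/(s^2+k_ds+k_p)$. Then $h(0)=0$ and
\begin{equation*}
\|h\|_1=\begin{cases}
1/k_p, & k_d^2\ge4k_p,\\[2pt]
\dfrac1{k_p}\coth\dfrac{\pi k_d}{2\sqrt{4k_p-k_d^2}}, & k_d^2<4k_p.
\end{cases}
\end{equation*}

Along a given closed-loop solution, define the $C^1$ map
\begin{equation*}
G(z,t)=z-d\big(q(t),\dot q(t),u_0(t)-z,t\big).
\end{equation*}
Then $\partial_zG=B$ and $\td=G(\hd,t)$, so
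\begin{equation}
T\dot{\hd}=-G(\hd,t),\qquad \dot{\td}=-\frac1TB\td+\partial_tG. \label{fast}
\end{equation}
Moreover,
\begin{align}
-\partial_tG={}&\partial_qd\,(\dot q_d-\dot{\tq})+\partial_vd\,(\ddot q_d-\ddot{\tq})\notag\\
&+\partial_ud\,(\dddot q_d+k_p\dot{\tq}+k_d\ddot{\tq})+\partial_td. \label{Gt}
\end{align}
Suppose that $\delta\le\Delta$ for a constant $\Delta$. By (\ref{err}) and (\ref{Gt}),
\begin{equation}
\sup_z|\partial_tG(z,t)|\le\eta(t)\triangleq\Delta+\ell_1|e(t)|+\ell_2|\td(t)|, \label{eta}
\end{equation}
where
\begin{equation*}
\ell_2=L_2+k_dL_3,\quad \ell_1=L_1+k_pL_3+\ell_2\sqrt{k_p^2+k_d^2}.
\end{equation*}

\subsection{A Lyapunov function for the estimator}

When $\Sym B$ is indefinite, $|\td|$ can grow on the fast time scale. We therefore construct another measure of the estimation error.

Let $\mathcal G$ be the set of $C^1$ maps $g:\R^m\to\R^m$ whose Jacobian is everywhere positive stable and satisfies (\ref{bounds}). Under Assumptions 1--3, every $G(\cdot,t)$ belongs to $\mathcal G$. By Lemma 4 in the Appendix, each $g\in\mathcal G$ is a diffeomorphism and
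\begin{equation}
|g(z)-g(\bar z)|\ge\sigma|z-\bar z|. \label{inv}
\end{equation}
Let $\phi_\tau$ be the flow of $z'=-g(z)$, where the prime denotes $d/d\tau$. Define
\begin{equation*}
V_g(z)=\int_0^\infty|g(\phi_\tau(z))|^2d\tau,\qquad U_g=\sqrt{2\lambda V_g}.
\end{equation*}
The first lemma is a quantitative form of the Hartman--Olech argument \cite{HO}.

\textbf{Lemma 1}: For $g\in\mathcal G$, the function $V_g$ is finite and $C^1$, and
\begin{gather}
\nabla V_g=g+n,\quad n^\top g=0,\quad |n|\le(\Omega/\beta)|g|, \label{grad}\\
U_g\le|g|\le\kappa U_g. \label{sand}
\end{gather}
Moreover, $\nabla U_g^\top g\ge\lambda|g|$ wherever $g\ne0$, and for all $z$ and $\tau\ge0$,
\begin{equation}
\begin{gathered}
|g(\phi_\tau(z))|\le\kappa\,\ee^{-\lambda\tau}|g(z)|,\\
\int_0^\infty|g(\phi_s(z))|\,ds\le U_g(z)/\lambda .
\end{gathered} \label{decay}
\end{equation}

\textbf{Proof}: The unique zero of $g$ is locally exponentially stable by linearization. Let $\mathcal A$ be its basin of attraction, which is open.

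\emph{Step 1: the gradient on $\mathcal A$.} Fix $z\in\mathcal A$ and $\xi_0\in\R^m$. Put $y(\tau)=g(\phi_\tau(z))$ and $\xi(\tau)=D\phi_\tau(z)\xi_0$. Both solve $x'=-Bx$ with $B=Dg(\phi_\tau(z))$. Let $X=[y\ \ \xi]$, and let $a=\sqrt{\det X^\top X}$ be the area spanned by $y$ and $\xi$.

If the two vectors are dependent, then $a\equiv0$. Otherwise, let the columns of $Q$ be an orthonormal basis of their span. By Lemma 4,
\begin{align*}
(\log a)'&=-\tr\big[(X^\top X)^{-1}X^\top(\Sym B)X\big]\\
&=-\tr\big[Q^\top(\Sym B)Q\big]\le-2\beta .
\end{align*}
In both cases $a(\tau)\le\ee^{-2\beta\tau}a(0)$.

Let $V^S(z)=\int_0^S|y|^2d\tau$. Its derivative in the direction $\xi_0$ is $\int_0^S2y^\top B\xi\,d\tau$. Since
\begin{equation*}
2y^\top B\xi=-(y^\top\xi)'+y^\top(B-B^\top)\xi,
\end{equation*}
we obtain
\begin{align*}
\nabla V^S(z)^\top\xi_0={}&g(z)^\top\xi_0-y(S)^\top\xi(S)\\
&+\int_0^Sy^\top(B-B^\top)\xi\,d\tau .
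\end{align*}
Only the component of $\xi$ orthogonal to $y$ contributes to the last integrand. Its modulus is therefore at most $2\Omega a(\tau)$.

Trajectories from a compact subset of $\mathcal A$ enter, by a common time, an invariant neighborhood of the equilibrium on which $Dg$ is arbitrarily close to its equilibrium value. Hence $y(S)$ and $D\phi_S$ tend to zero exponentially, uniformly on that subset. It follows that $V^S\to V_g$ in $C^1$ locally on $\mathcal A$, and that $n=\nabla V_g-g$ satisfies
\begin{equation*}
|n^\top\xi_0|\le(\Omega/\beta)\,a(0).
\end{equation*}
The choices $\xi_0=g(z)$ and $\xi_0=n$ prove (\ref{grad}) on $\mathcal A$. In particular, $|\nabla V_g|\le\chi|g|$ there.

\emph{Step 2: two-sided bounds.} Since $|y(\tau)|\ge\ee^{-M\tau}|y(0)|$ along every trajectory,
\begin{equation}
V_g\ge|g|^2/(2M)\quad\text{on }\R^m, \label{low}
\end{equation}
where the value $+\infty$ is allowed for now. Suppose that $D_r=\{z:|g(z)|<r\}$ lies in $\mathcal A$, as it does for small $r$. For $z\in D_r$, the path $s\mapsto g^{-1}(sg(z))$, $0\le s\le1$, stays in $D_r$ and has speed at most $|g(z)|/\sigma$. Integrating $\nabla V_g$ along it gives
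\begin{equation}
V_g(z)\le\int_0^1\chi s|g(z)|\frac{|g(z)|}{\sigma}\,ds=\frac{|g(z)|^2}{2\lambda}. \label{up}
\end{equation}

\emph{Step 3: $\mathcal A=\R^m$.} If $D_r\subset\mathcal A$, then (\ref{up}) and Fatou's lemma show that $V_g$ is finite on the closure $\overline{D_r}$. For a trajectory starting there, (\ref{low}) gives
\begin{equation*}
|y(\tau)|^2\le2M\int_\tau^\infty|y|^2ds\to0 .
\end{equation*}
Thus the compact set $\overline{D_r}$ lies in the open set $\mathcal A$, and so does $D_{\bar r}$ for some $\bar r>r$. The supremum of all such $r$ cannot be finite. Hence $\mathcal A=\R^m$, and (\ref{grad}) and (\ref{sand}) hold everywhere.

Finally, $\nabla U_g^\top g=\lambda|g|^2/U_g\ge\lambda|g|$ where $g\neq0$. Along the flow, $U_g'\le-\lambda|g|\le-\lambda U_g$, which gives (\ref{decay}). \hfill$\blacksquare$

The next lemma bounds the change of $U_g$ when $g$ changes. The Jacobians of the two maps need not be close.

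\textbf{Lemma 2}: Let $g,g_0\in\mathcal G$ and $\sup|g-g_0|\le\epsilon\le1$. Then
\begin{equation*}
U_g(z)^2\le\big(U_{g_0}(z)+\chi\epsilon\big)^2+C\epsilon^{3/2}\big(1+|g_0(z)|^2\big)
\end{equation*}
for all $z$, where $C$ depends only on $\chi,\lambda,\kappa$.

\textbf{Proof}: Assume $\epsilon>0$ and let $p=g_0-g$. By (\ref{grad}), $n^\top g=0$ and $|n-g|\le\chi|g|$. Therefore
\begin{align*}
\nabla V_g^\top g_0&=|g_0|^2+(n-g)^\top p-|p|^2\\
&\le|g_0|^2+\chi\epsilon(|g_0|+\epsilon).
\end{align*}
Integrate this along the solution of $z'=-g_0(z)$ from $z$, up to the time $S=\epsilon^{-1/2}$. Denote the endpoint by $z_S$. Using (\ref{decay}) for $g_0$ and multiplying by $2\lambda$, we get
\begin{align*}
U_g(z)^2\le{}&U_{g_0}(z)^2+2\chi\epsilon U_{g_0}(z)\\
&+2\lambda\chi\epsilon^{3/2}+U_g(z_S)^2 .
\end{align*}
Since $\ee^{-\lambda S}\le2\epsilon/\lambda^2$, we also have
\begin{equation*}
U_g(z_S)\le|g_0(z_S)|+\epsilon\le\epsilon\big(1+2\kappa\lambda^{-2}|g_0(z)|\big).
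\end{equation*}
The claim follows. \hfill$\blacksquare$

\textbf{Lemma 3}: Let Assumptions 1--3 hold and let $\delta\le\Delta$. For every $T>0$, the function $U(t)=U_{G(\cdot,t)}(\hd(t))$ is continuous, satisfies $U\le|\td|\le\kappa U$, and obeys
\begin{equation}
D^+U\le-\frac{\lambda}{T}|\td|+\chi\eta. \label{key}
\end{equation}

\textbf{Proof}: The two-sided bound is (\ref{sand}). Fix $t$ and put $g_0=G(\cdot,t)$. By (\ref{eta}),
\begin{equation*}
\sup_z|G(z,t+s)-g_0(z)|\le|s|\eta(t)+o(s).
\end{equation*}
Lemma 2, applied in both directions, shows that $U$ is continuous.

Suppose that $\td(t)\ne0$. Then $U_{g_0}(\hd(t+s))$ stays away from zero for small $s$. Lemma 2, followed by (\ref{fast}) and Lemma 1, gives for $s\downarrow0$
\begin{align*}
U(t+s)&\le U_{g_0}(\hd(t+s))+\chi s\eta(t)+o(s)\\
&\le U(t)-s\lambda|\td(t)|/T+\chi s\eta(t)+o(s).
\end{align*}
If $\td(t)=0$, then $U(t)=0$, and (\ref{fast}) gives $U(t+s)\le|\td(t+s)|\le s\eta(t)+o(s)$. Since $\chi\ge1$, (\ref{key}) holds in both cases. \hfill$\blacksquare$

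\subsection{Closed-loop analysis}

Define the threshold
\begin{equation}
\bar T=\frac{\lambda}{2\max\{\alpha+\chi\ell_2,\ c\chi\ell_1/\alpha\}} \label{Tbar}
\end{equation}
and the constants
\begin{gather*}
b_1=\frac{2c\chi}{\alpha\lambda},\qquad b_2=\frac{4\kappa\chi}{\lambda},\\
b_3=(\ell_1b_1+\ell_2b_2)\|h\|_1+b_2\|\dot h\|_1 .
\end{gather*}
None of them depends on $T$, the reference or the initial state. We also write
\begin{gather*}
\nu=\frac{\lambda}{2T},\qquad E_0=|e_0|+\frac{|\td_0|}{\nu},\\
R(t)=\Delta+\tfrac12c\ell_1E_0\,\ee^{-\alpha t}.
\end{gather*}

\textbf{Theorem 1}: Let the plant (\ref{plant}) satisfy Assumptions 1 and 2 and, if $m\ge3$, Assumption 3. Apply (\ref{pid}) and (\ref{map}) with $k_p,k_d>0$ and $0<T\le\bar T$. Suppose that $\delta\le\Delta$.

1) The errors are globally ISS. For all initial states and $t\ge0$,
\begin{align}
|e(t)|&\le cE_0\,\ee^{-\alpha t}+b_1T\Delta, \label{T1}\\
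|\td(t)|&\le\kappa|\td_0|\,\ee^{-(\nu+\alpha)t}+b_2TR(t). \label{T2}
\end{align}

2) The nominal response is recovered. For all initial states and $t\ge0$,
\begin{equation}
|e(t)-e^*(t)|\le cT\Big(\frac{2\kappa}{\lambda}|\td_0|\,\ee^{-\alpha t}+\frac{b_2}{\alpha}R(t)\Big). \label{T3}
\end{equation}

3) The position error satisfies
\begin{equation}
\limsup_{t\to\infty}|\tq(t)|\le\frac{T\Delta}{\sigma}\big(\|h\|_1+b_3T\big). \label{T4}
\end{equation}
The coefficient $\|h\|_1/\sigma$ cannot be replaced by a smaller function of $\sigma,k_p,k_d$.

4) Suppose also that $\partial_ud$ is locally Lipschitz. Fix $e_0$ and $\td_0$ independently of $T$. Let $z'=-G(z,0)$ with $z(0)=\hd(0)$, and let $\hat y(\tau)=G(z(\tau),0)$ be the boundary-layer solution. Then
\begin{equation*}
\sup_{t\ge0}|\td(t)-\hat y(t/T)|=O(T),
\end{equation*}
with a constant that may depend on the plant, the reference and the initial data.

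\textbf{Proof}: 1) The condition $T\le\bar T$ means that
\begin{equation}
\nu\ge\alpha+\chi\ell_2,\qquad \alpha\nu\ge c\chi\ell_1. \label{nu}
\end{equation}
The norm $N(x)=\sup_{s\ge0}\ee^{2\alpha s}|\ee^{A_1s}x|$ satisfies $|x|\le N(x)\le c|x|$ and $N(\ee^{A_1s}x)\le\ee^{-2\alpha s}N(x)$. Hence
\begin{equation*}
D^+N(e)\le-2\alpha N(e)+c|\td| .
\end{equation*}
Let $W=N(e)+(c/\nu)U$. By (\ref{key}), (\ref{eta}) and (\ref{nu}),
\begin{align*}
D^+W\le{}&-\Big(2\alpha-\frac{c\chi\ell_1}{\nu}\Big)N(e)\\
&-\frac c\nu(\nu-\chi\ell_2)|\td|+\frac{c\chi\Delta}{\nu}\\
\le{}&-\alpha W+c\chi\Delta/\nu .
\end{align*}
Since $W(0)\le cE_0$, the comparison lemma \cite{Khalil} gives (\ref{T1}).

By (\ref{nu}), $\ell_1b_1T\le1$ and $2\nu-\chi\ell_2\ge\nu+\alpha$. Inserting (\ref{T1}) into (\ref{key}) therefore gives
\begin{equation*}
D^+U\le-(\nu+\alpha)U+2\chi R(t).
\end{equation*}
It follows that $U(t)\le|\td_0|\ee^{-(\nu+\alpha)t}+2\chi R(t)/\nu$. Multiplying by $\kappa$ proves (\ref{T2}).

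2) We have
\begin{equation*}
|e(t)-e^*(t)|\le c\int_0^t\ee^{-2\alpha(t-s)}|\td(s)|\,ds .
\end{equation*}
The convolutions of $\ee^{-2\alpha t}$ with $\ee^{-(\nu+\alpha)t}$ and with $R$ are at most $\ee^{-\alpha t}/\nu$ and $R(t)/\alpha$, respectively. Thus (\ref{T2}) gives (\ref{T3}).

3) Let $z^*(t)$ be the zero of $G(\cdot,t)$ and put $\zeta=\hd-z^*$. By the implicit function theorem, (\ref{eta}) and (\ref{inv}),
\begin{equation}
|\dot z^*|\le\eta/\sigma,\qquad|\zeta|\le|\td|/\sigma. \label{zeta}
\end{equation}
By (\ref{err}), $\tq-\tq^*=-T\,h*(\dot z^*+\dot\zeta)$. Integration by parts, with $h(0)=0$, gives the identity
\begin{equation}
\tq=\tq^*+Th(t)\zeta(0)-T\,h*\dot z^*-T\,\dot h*\zeta. \label{id}
\end{equation}
The first two terms tend to zero. By statement 1),
\begin{align*}
\limsup|\td|&\le b_2T\Delta,\\
\limsup\eta&\le\Delta+(\ell_1b_1+\ell_2b_2)T\Delta .
\end{align*}
Now (\ref{T4}) follows from (\ref{zeta}) and (\ref{id}).

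For optimality, take $q_d=0$ and $d=(\sigma-1)u+w(t)$, so that $B=\sigma I$ and $\delta=|\dot w|$. Choose disjoint intervals $[t_k-k,t_k]\subset[0,\infty)$, $k\ge1$. By approximating the sign of $h$, choose a continuous scalar function $r$ with $|r|\le1$ and
\begin{equation*}
\int_0^kh(s)r(t_k-s)\,ds\ge\int_0^k|h|\,ds-\frac1k .
\end{equation*}
Let $\dot w$ be $\Delta r$ times a fixed unit vector. Then $\limsup|h*\dot w|=\Delta\|h\|_1$. For this plant,
\begin{equation*}
|\sigma\dot z^*-\dot w|=|(\sigma-1)\dot u_0|\le\ell_1|e|+\ell_2|\td| .
\end{equation*}
With the constants of this plant, (\ref{id}) gives
\begin{equation*}
\limsup_{t\to\infty}|\tq(t)|\ge\frac{T\Delta}{\sigma}\big(\|h\|_1-b_3T\big)
\end{equation*}
for all $T\le\bar T$.

4) Here $C$ denotes constants independent of $T$ and $\tau$. The bijection $G(\cdot,0)$ does not depend on $T$, so neither do $\hd(0)$ and $z(\tau)$. Put $y(\tau)=\td(T\tau)$ and $x=y-\hat y$. Let $\hat B=\partial_zG(z(\tau),0)$ and $B_T=\partial_zG(\hd(T\tau),T\tau)$. By (\ref{fast}),
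\begin{equation*}
x'=-\hat Bx+(\hat B-B_T)y+T\partial_tG,\qquad x(0)=0.
\end{equation*}
By Lemma 1, $\hat B(\tau)$ converges to a positive stable matrix. The linear system $x'=-\hat Bx$ is therefore uniformly exponentially stable.

Statement 1) gives $\eta\le C$ and $|y|\le C(\ee^{-\lambda\tau/2}+T)$. From (\ref{inv}) and (\ref{eta}),
\begin{equation*}
\sigma|\hd(T\tau)-z(\tau)|\le|x|+CT\tau .
\end{equation*}
For $T\tau\le1$, all arguments of $\partial_ud$ lie in a fixed compact set, and $q,\dot q,u_0$ have derivatives bounded by $C$. Hence $\|\hat B-B_T\|\le C(|x|+T\tau)$. This also holds for $T\tau>1$, because the left side never exceeds $2M$. Combining the two bounds on $\|\hat B-B_T\|$ gives
\begin{equation*}
|(\hat B-B_T)y|\le CT+C\ee^{-\lambda\tau/2}|x| .
\end{equation*}
By variation of constants,
\begin{equation*}
|x(\tau)|\le CT+C\int_0^\tau\ee^{-\lambda s/2}|x(s)|\,ds .
\end{equation*}
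Gronwall's inequality yields $|x|\le CT$. \hfill$\blacksquare$

The proof of (\ref{T1})--(\ref{T3}) at time $t$ uses $\delta\le\Delta$ only up to time $t$. It also applies from any initial time $t_0\ge0$, with the same constants. For the plant of \cite{ZYL}, $\hat y(\tau)=\ee^{-(1+b)\tau}\td_0$, and statements 1), 2) and 4) give Theorem 1 of that paper for every $b>-1$.

If the integrator starts from zero, $\td_0$ is in general of order $1/T$. This peaking is noted in \cite{ZYL}, and the $O(T)$ approximation there must be read with $\td_0$ fixed. Since our bounds display their dependence on $\td_0$, they also determine the limit in the peaking case.

\textbf{Corollary 1}: Under the hypotheses of Theorem 1, fix $e_0$, take $\tq_I(0)=0$, and let $p_0=\dot{\tq}(0)+k_d\tq(0)$. Then
\begin{equation*}
\sup_{t\ge0}|\tq(t)-\tq^*(t)+h(t)p_0|=O(T).
\end{equation*}
In particular, $\tq\to\tq^*$ as $T\to0$ if and only if $p_0=0$.

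\textbf{Proof}: We have $T\zeta(0)=-p_0-Tz^*(0)$, and $z^*(0)$ does not depend on $T$. Thus $|\td_0|\le M|\zeta(0)|=O(1/T)$ and $E_0=O(1)$. By (\ref{T1}) and (\ref{T2}), $e=O(1)$ and $|\td(t)|\le C(T^{-1}\ee^{-\nu t}+T)$. The functions $h$ and $\dot h$ are bounded and integrable. By (\ref{zeta}), both convolutions in (\ref{id}) are therefore $O(1)$, uniformly in $t$. \hfill$\blacksquare$

\subsection{Necessity of the eigenvalue condition}

\textbf{Theorem 2}: Let Assumption 1 hold and, if $m\ge3$, let Assumption 3 hold. Fix $k_p,k_d>0$. The following are equivalent.

a) Assumption 2 holds.

b) For some positive constants $\bar T,c,\alpha,\lambda,\kappa,b_1,b_2$, the estimates (\ref{T1})--(\ref{T3}) hold for all $T\le\bar T$, references, initial states and initial times $t_0\ge0$. Here time is counted from $t_0$ and $\Delta=\sup_{[t_0,t]}\delta$.

c) There are $C,T_0>0$ such that, for all $T\le T_0$, references and $t\ge t_0\ge0$, every solution with $e(t_0)=0$ and $\td(t_0)=0$ satisfies $|\td(t)|\le CT\sup_{[t_0,t]}\delta$.

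The implication c)$\,\Rightarrow\,$a) needs only Assumption 1, for every $m$.

\textbf{Proof}: Theorem 1 gives a)$\,\Rightarrow\,$b), and c) is a special case of (\ref{T2}). Assume c). Fix a point $P=(q_*,v_*,u_*,t_0)$ and let $B_*=B(P)$. Fix also $S,\rho>0$ and a continuous function $r:[0,\infty)\to\R^m$ with $|r|\le1$. Choose the reference by
\begin{gather*}
q_d(t_0)=q_*,\quad\dot q_d(t_0)=v_*,\quad\ddot q_d(t_0)=u_*+d(P),\\
\dddot q_d(t_0+T\tau)=\rho\,r(\tau).
\end{gather*}
Take $e(t_0)=0$, and choose $\tq_I(t_0)$ so that $u(t_0)=u_*$. Then $\td(t_0)=0$.

Let $T\to0$ and work on $[t_0,t_0+TS]$. There $\delta\le L_3\rho+C_0+o(1)$, where $C_0=L_0+L_1|v_*|+L_2|u_*+d(P)|$. By c), $\td=O(T)$. By (\ref{err}), $e=O(T^2)$, $\ddot{\tq}=O(T)$ and $\hd-\hd(t_0)=O(T)$. Hence $(q,\dot q,u,t)\to P$ uniformly.

By (\ref{fast}) and (\ref{Gt}), the function $\td(t_0+T\tau)/(\rho T)$ converges uniformly on $[0,S]$ to the solution of
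\begin{equation*}
Y'=-B_*Y-(B_*-I)r-w_*/\rho,\qquad Y(0)=0,
\end{equation*}
where $w_*$ is a constant vector with $|w_*|\le C_0$. By c), $|Y|\le C(L_3+C_0/\rho)$. Now let $\rho\to\infty$. Since $S$ is arbitrary, the solution of
\begin{equation*}
Y'=-B_*Y-(B_*-I)r,\qquad Y(0)=0,
\end{equation*}
satisfies $|Y|\le CL_3$ for all $\tau\ge0$. For complex $r$ with $|r|\le1$, it follows that $|Y|\le2CL_3$.

Let $B_*\xi=\gamma\xi$ with $|\xi|=1$, and take $r=\ee^{-i\tau\im\gamma}\xi$. Then
\begin{equation*}
|Y(\tau)|=|\gamma-1|\int_0^\tau\ee^{-s\re\gamma}ds\le2CL_3 .
\end{equation*}
If $\re\gamma<1/2$, then $|\gamma-1|>1/2$, and the integral is at most $4CL_3$ for all $\tau$. In every case,
\begin{equation*}
\re\gamma\ge1/\max\{2,4CL_3\}.
\end{equation*}
This bound does not depend on $P$, which proves a). \hfill$\blacksquare$

For $m\ge3$, Assumption 3 cannot be omitted. The polynomial Markus--Yamabe counterexamples of \cite{Cima,CR} have unbounded Jacobians and so violate Assumption 1. We use periodic Jacobians whose mean is not positive stable, in the spirit of convex integration \cite{Gromov}.

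\textbf{Theorem 3}: For every $m\ge3$, there is a smooth time-invariant plant satisfying Assumptions 1 and 2 with the following property. For all $k_p,k_d,T>0$, the closed loop with $q_d=0$ has a solution with $\tq_I(0)=0$ along which $e$ is unbounded.

\textbf{Proof}: Let $m=3$ and $d=f(u)-u$, where
\begin{align*}
f(u)&=\big(F(u_1)-u_2,\ F(u_1)-u_3,\ H(u_1)\big),\\
F(x)&=3x+2\sin x,\\
H(x)&=\tfrac{21}{2}x+12\sin x+\sin2x .
\end{align*}
Then $F'\ge1$ and $H'=(F')^2-\frac12$. Also,
\begin{equation*}
\det(sI+B)=s^3+F's^2+F's+H' .
\end{equation*}
Since $0<H'<(F')^2$, this polynomial is Hurwitz. The matrix $B$ is a continuous periodic function of $u_1$, so Assumptions 1 and 2 hold.

Let $\bar B$ be the mean of $B$ over a period. Then $f(u)-\bar Bu$ is bounded and
\begin{equation*}
\det(sI+\bar B)=(s+1)^3+\tfrac{19}{2}.
\end{equation*}
Because $19/2>8$, this polynomial has a root with positive real part. Thus $\bar B$ has an eigenvalue $\gamma$ with $\re\gamma<0$. Let $l\neq0$ satisfy $l^\top\bar B=\gamma l^\top$, and put $x=l^\top\tq_I$. From $\ddot{\tq}=-f(u)$,
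\begin{equation*}
|\dddot x+\gamma(K_D\ddot x+K_P\dot x+K_Ix)|\le C,
\end{equation*}
with $C$ independent of the solution.

The roots of $s^3+\gamma(K_Ds^2+K_Ps+K_I)$ sum to $-\gamma K_D$. One of them, $s_0$, therefore has $\re s_0>0$. Factor the polynomial as $(s-s_0)(s^2+c_1s+c_0)$ and put $\psi=\ddot x+c_1\dot x+c_0x$. Then $|\dot\psi-s_0\psi|\le C$.

Take $\tq_I(0)=\tq(0)=0$ and a real $\dot{\tq}(0)$ with $|l^\top\dot{\tq}(0)|>C/\re s_0$. Then $|\psi|$ grows exponentially. If $e$ were bounded, $\psi$ would grow at most linearly, so $e$ is unbounded. For $m>3$, append the components $f_j=u_j$, $j>3$. \hfill$\blacksquare$

\subsection{The design procedure}

Under Assumption 1, Theorem 2 answers P1 completely for one or two inputs. Theorem 1 answers P2 from the uncertainty bounds alone. The lack of monotonicity affects $\bar T$ and the $T^2$ term in (\ref{T4}), but not the leading term. Under the hypotheses of Theorem 1, the gains are obtained as follows.

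Step 1. Select $k_p,k_d>0$ to give the desired nominal response, and compute $\bar T$ and $b_3$.

Step 2. Take $T\le\bar T$ with $T\Delta(\|h\|_1+b_3T)<\sigma\varepsilon$.

Step 3. Compute the gains from (\ref{map}) and set $\tq_I(0)=-p_0/k_p$, with $p_0$ as in Corollary 1.

The last choice makes $\hd(0)=0$. Then $\td_0$ does not depend on $T$, and the right side of (\ref{T3}) is $O(T)$.

\section{A two-input example}

We give a plant that is covered by Theorem 1 and cannot be reduced to the monotone case by constant transformations. Let $m=2$ and $k>2$, and let $J$ be the rotation by $\pi/2$. Consider
\begin{gather*}
\ddot q=f(u)+f_0(q,\dot q,t),\qquad f(u)=u+\omega Ju,\\
\omega=\frac{k\sin r}{r},\qquad r=\sqrt{|u|^2+k^4},
\end{gather*}
where $f_0$ is any $C^1$ function with bounded derivatives. Put $\theta=|u|^2/r^2\in[0,1)$. In the orthonormal polar frame,
\begin{equation*}
B=\begin{bmatrix}1&-\omega\\(1-\theta)\omega+\theta k\cos r&1\end{bmatrix}.
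\end{equation*}
This matrix is bounded and has trace $2$. Since $r\ge k^2$,
\begin{equation*}
\det B=1+(1-\theta)\omega^2+\frac{\theta k^2\sin2r}{2r}\ge\frac12 .
\end{equation*}
Assumption 2 holds with $\beta_0=1-1/\sqrt2$, so Theorem 1 applies.

Now let $|u|\to\infty$, first along the $u_1$-axis with $\cos r=1$, and then along the $u_2$-axis with $\cos r=-1$. In Cartesian coordinates, $B$ tends to
\begin{equation*}
\begin{bmatrix}1&0\\k&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&k\\0&1\end{bmatrix},
\end{equation*}
respectively. Both have determinant $1$, while their mean has determinant $1-k^2/4<0$. The closed convex hull of the Jacobians thus contains a singular matrix.

A bound $\Sym(Q_1BQ_2)\succeq\epsilon I$, with constant matrices $Q_1,Q_2$ and $\epsilon>0$, would extend to this hull, which is impossible. Hence the monotonicity hypothesis of \cite{ZG2,ZY,Zhao} fails for this plant after every constant linear transformation of its inputs and outputs.

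\section{CONCLUSIONS}

For second-order plants with bounded continuous first derivatives and at most two inputs, a uniform eigenvalue condition on the input Jacobian is exactly what the PID gain mapping needs for uniform global stability and $O(T)$ recovery. With more inputs, the same is true under area contraction, while the eigenvalue condition alone can leave the loop unstable for every tuning. In the positive cases, the tuning rule is explicit and the leading coefficient of its ultimate error bound is optimal. Two questions remain open here. One is the largest admissible $T$ for a given non-monotone class. The other is a checkable necessary and sufficient condition for three or more inputs without Assumption 3.

\section*{APPENDIX}

Two classical results are used in Section III-B.

\textbf{Lemma 4}: 1) (Hadamard; see \cite{OR}.) Let $g:\R^m\to\R^m$ be $C^1$, with $Dg$ invertible and $\|Dg^{-1}\|\le1/\sigma$ everywhere. Then $g$ is a diffeomorphism of $\R^m$. Consequently, its inverse is $(1/\sigma)$-Lipschitz.

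2) (Ky Fan; see \cite{HJ}.) Let $A\in\R^{m\times m}$ be symmetric, and let $Q\in\R^{m\times2}$ have orthonormal columns. Then $\tr(Q^\top AQ)$ is at least the sum of the two smallest eigenvalues of $A$.

\end{document}
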